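# A Three-Point Identity for the Existence of Flight Equilibria in Longitudinal Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the planar force balance of a symmetric aircraft with steady, continuous lift and drag coefficients. Pucci proved that an equilibrium orientation exists along every reference velocity in three cases: the thrust is parallel to the symmetry axis; the body is bisymmetric; or the drag is larger tail first than nose first and a stall inequality holds. We derive all three cases from one linear identity, which relates the transverse force at the angles of attack $\alpha$, $-\alpha$ and $\pi$, and one use of the intermediate value theorem. The argument gives two distinct equilibrium orientations in each case, where one was previously guaranteed under the stall inequality. The thrust may have either sign, and for bisymmetric bodies it can be taken nonnegative.

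## I. Introduction

A controller can hold an aircraft on a reference trajectory only if some attitude and some thrust balance the forces along it. For vehicles that pass from hover to cruise, this attitude may lie far outside the range of small-angle models. In the vertical plane, the balance to be solved is

$$
m\vec a=m\vec g+\vec F_a-T\vec\imath, \tag{1}
$$

where $m$ is the mass, $\vec a$ the acceleration, $\vec g$ the gravitational acceleration, $\vec F_a$ the aerodynamic force and $-T\vec\imath$ the thrust. Both $\vec F_a$ and $\vec\imath$ vary with the attitude, so the equation is implicit, and it may have no solution [1, Lemma 1].

With a specific aerodynamic model, the equation can sometimes be solved explicitly. Examples are axisymmetric vehicles whose coefficients obey a special relation [3], and fixed-wing aircraft under small-angle approximations [4]. Existence theorems that need no formula for the coefficients are due to Pucci [1, Theorems 1 and 2], and they also appear in [2]. The first treats symmetric bodies with axial thrust and bisymmetric bodies. The second treats symmetric bodies with any thrust direction, under a condition associated with stall.

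In [1], the two parts of the first theorem are proved by short half-turn arguments. The second theorem takes much more work. Its proof sets aside axial thrust and zero airspeed, and then splits into cases according to a normalized load. In the remaining case, it writes a product of two transverse forces as a difference of squares, and finds a load-dependent angle at which one square vanishes.

This paper proves both theorems together. We replace the products by a sum of three transverse forces with positive weights, chosen so that gravity and the reference acceleration cancel. This removes the normalization, the case analysis on the load, the difference of squares and the auxiliary angle. It also yields a second equilibrium under the stall condition.

Several ingredients are borrowed. The test angles $0$, $\pi$, $\pm\alpha$, the denominator-free form of the stall inequality, and the half-turn that fixes the sign of the thrust all come from [1]. Our identity at $\alpha=0$ reduces, in the cases of Pucci's first theorem, to his half-turn relation. Excluding a constant sign by means of a positive combination of values is a classical device, familiar from Chebyshev approximation [5]. The contribution here is the identity for general $\alpha$ and the single proof that it gives. No result from these references is used in that proof.

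Section II describes the model, and Section III reduces the problem to the zeros of a function on the circle. Section IV states the results, and Section V concludes. The proofs are in the Appendix.

## II. Background

### A. Notation

The model and conventions are those of [1].

- Angles belong to $\mathbb S^1=\mathbb R/2\pi\mathbb Z$, and $\vec x^{\perp}$ is $\vec x$ rotated anticlockwise by $\pi/2$.
- The unit vector $\vec\imath_0$ is fixed in the inertial frame. The body basis is $(\vec\imath,\vec\jmath)$, with $\vec\jmath=\vec\imath^{\perp}$. The orientation $\theta$ is the angle from $\vec\imath_0$ to $\vec\imath$.
- The thrust is $-T\vec\imath$, with $T\in\mathbb R$. The constant $\delta$ is the angle from the body's zero-lift direction to $-\vec\imath$.
- The air velocity $\vec v_a$ is the body's velocity minus the wind's, and $\gamma$ is the angle from $\vec\imath_0$ to $\vec v_a$. If $\vec v_a=0$, we set $\gamma=0$.

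### B. Aerodynamic forces

The steady aerodynamic force and the angle of attack are

$$
\vec F_a=k_a|\vec v_a|\left[c_L(\alpha)\vec v_a^{\perp}-c_D(\alpha)\vec v_a\right],
\qquad \alpha=\theta-\gamma+\pi-\delta. \tag{2}
$$

Here $k_a>0$ is a constant, and $c_L,c_D:\mathbb S^1\to\mathbb R$ are the lift and drag coefficients.

The shape enters only through these coefficients. For a *symmetric* body, with the zero-lift direction taken along the symmetry axis, they satisfy

$$
c_D(-\alpha)=c_D(\alpha),\qquad c_L(-\alpha)=-c_L(\alpha). \tag{3}
$$

For a *bisymmetric* body, they satisfy (3) and also

$$
c_D(\alpha+\pi)=c_D(\alpha),\qquad c_L(\alpha+\pi)=c_L(\alpha). \tag{4}
$$

## III. Problem statement

Let $\vec v_r(t)$ be a differentiable reference velocity, and let $\vec a_r=\dot{\vec v}_r$. Along this reference, (1) becomes $T\vec\imath=\vec F$, where

$$
\vec F:=m(\vec g-\vec a_r)+\vec F_a
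$$

and $\vec F_a$ is evaluated at the reference velocity. The component along $\vec\imath$ determines $T$, so only the transverse component constrains the orientation.

**Definition 1.** The set of *equilibrium orientations* at time $t$, and its subset with nonnegative thrust, are

$$
\Theta_{\vec v_r}(t):=\{\theta\in\mathbb S^1:\vec F\cdot\vec\jmath=0\},\qquad
\Theta^+_{\vec v_r}(t):=\{\theta\in\Theta_{\vec v_r}(t):\vec F\cdot\vec\imath\ge0\}.
$$

Fix $t$. Then $\vec v_a$ and $\gamma$ are fixed, and $\alpha$ differs from $\theta$ by a constant. Write

$$
f(\alpha):=\vec F\cdot\vec\jmath,\qquad q:=k_a|\vec v_a|^2 .
$$

The equilibrium orientations correspond one to one to the zeros of $f$ on $\mathbb S^1$.

## IV. Existence of equilibrium orientations

The values of $\vec\jmath$ at the angles of attack $\alpha$, $-\alpha$ and $\pi$ add up to zero when weighted by $\frac12$, $\frac12$ and $\cos\alpha$. The same weighted sum of values of $f$ therefore eliminates every force that does not depend on the orientation. Symmetry reduces what remains to a single product.

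**Lemma 1.** *For a symmetric body and every $\alpha$,*

$$
\boxed{\ \tfrac12f(\alpha)+\tfrac12f(-\alpha)+\cos(\alpha)\,f(\pi)=q\sin(\delta)\,h(\alpha),\ } \tag{5}
$$

*where*

$$
h(\alpha):=c_L(\alpha)\sin\alpha-\left[c_D(\alpha)-c_D(\pi)\right]\cos\alpha .
$$

For $0\le\alpha<\pi/2$, the three weights are positive. Each hypothesis below prevents the right-hand side of (5) from keeping a strict sign on this interval, and so forces $f$ to vanish.

**Theorem 1.** *Let the body be symmetric, with $c_L$ and $c_D$ continuous. Assume at least one of the following.*

*i) The thrust is parallel to the symmetry axis, that is, $\sin\delta=0$.*

*ii) The body is bisymmetric.*

*iii) $c_D(\pi)>c_D(0)$, and some $\alpha_s\in(0,\pi/2)$ satisfies $c_L(\alpha_s)>0$ and*

$$
\tan\alpha_s\le\frac{c_D(\alpha_s)-c_D(\pi)}{c_L(\alpha_s)}. \tag{6}
$$

*Then, for every differentiable reference velocity and every $t$,*

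$$
\operatorname{cardinality}\big(\Theta_{\vec v_r}(t)\big)\ge2 .
$$

*Under ii), the set $\Theta^+_{\vec v_r}(t)$ is also nonempty. In ii) and iii), the angle $\delta$ is arbitrary.*

Cases i) and ii) give Theorem 1 of [1]. Case iii) gives Theorem 2 of [1], with its lower bound raised from one to two. The bound two is attained: when $\vec v_a=0$ and $\vec a_r\ne\vec g$, the equilibria are exactly the two orientations with $\vec\imath$ parallel to $\vec g-\vec a_r$.

## V. Conclusions

For symmetric bodies with continuous coefficients, axial thrust, bisymmetry and the stall condition iii) produce equilibria for the same reason. Each makes a positive combination of three transverse forces vanish, whatever the reference velocity.

As in [1], the result concerns the planar force balance at each instant. It does not address the torque balance or the continuity of the equilibrium orientation in time.

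## References

[1] D. Pucci, "On the existence of flight equilibria in longitudinal dynamics," arXiv:1909.06203, 2019.

[2] D. Pucci, "Analysis and control of aircraft longitudinal dynamics with large flight envelopes," arXiv:1608.02505, 2016.

[3] D. Pucci, T. Hamel, P. Morin, and C. Samson, "Nonlinear feedback control of axisymmetric aerial vehicles," arXiv:1403.5290, 2014.

[4] A. Franchi and C. Gabellieri, "Geometric inverse flight dynamics on SO(3) and application to tethered fixed-wing aircraft," arXiv:2602.17166, 2026.

[5] E. W. Cheney and A. A. Goldstein, "Tchebycheff approximation in locally convex spaces," *Bull. Amer. Math. Soc.*, vol. 68, no. 5, 1962.

## Appendix

By (2), $\gamma-\theta=\pi-(\alpha+\delta)$, so

$$
\vec v_a\cdot\vec\jmath=|\vec v_a|\sin(\alpha+\delta),\qquad
\vec v_a^{\perp}\cdot\vec\jmath=-|\vec v_a|\cos(\alpha+\delta).
$$

The vector $m(\vec g-\vec a_r)$ is fixed while $\vec\jmath$ rotates with $\alpha$. Their scalar product is therefore $A\cos\alpha+B\sin\alpha$, with $A$ and $B$ independent of $\alpha$. Hence

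$$
f(\alpha)=A\cos\alpha+B\sin\alpha-q\left[c_L(\alpha)\cos(\alpha+\delta)+c_D(\alpha)\sin(\alpha+\delta)\right]. \tag{7}
$$

### Proof of Lemma 1

Since $c_L$ is odd and $c_D$ is even, the even part of (7) is

$$
\tfrac12f(\alpha)+\tfrac12f(-\alpha)=A\cos\alpha+q\sin(\delta)\left[c_L(\alpha)\sin\alpha-c_D(\alpha)\cos\alpha\right].
$$

At $\alpha=\pi$, this reads $f(\pi)=-A+q\sin(\delta)\,c_D(\pi)$. Multiply the second equation by $\cos\alpha$ and add it to the first to obtain (5). ∎

### Proof of Theorem 1

Suppose that the continuous function $f$ has at most one zero. A circle with at most one point removed is connected, so by the intermediate value theorem $f$ has a single sign away from that possible zero.

For $\alpha\in[0,\pi/2)$, the weights in (5) are positive, and $f(\alpha)$ and $f(\pi)$ are not both zero. Thus $q\sin(\delta)\,h(\alpha)$ is strictly positive on all of $[0,\pi/2)$, or strictly negative on all of it. Each hypothesis contradicts this:

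- under i), $\sin\delta=0$;
- under ii), $h(0)=c_D(\pi)-c_D(0)=0$;
- under iii), $h(0)>0\ge h(\alpha_s)$, the last inequality being (6) multiplied by $c_L(\alpha_s)\cos\alpha_s>0$.

Hence $f$ has at least two zeros.

Under ii), a half-turn of the body leaves $\vec F$ unchanged, by (4), and reverses $\vec\imath$ and $\vec\jmath$. It therefore sends an equilibrium with thrust $T$ to an equilibrium with thrust $-T$. One of the two belongs to $\Theta^+_{\vec v_r}(t)$. ∎

**Remark.** The proof uses less than the stated hypotheses. For a symmetric body with continuous coefficients, it gives two equilibria for every $\delta$ as soon as $h$ vanishes somewhere in $[0,\pi/2)$. In case ii), it uses (5) only through $f(0)+f(\pi)=0$, which also follows directly from (4) and (7). That case therefore holds for all continuous $\pi$-periodic coefficients, even without (3).
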